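\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Lossless Harmonic KYP Lemma of Logarithmic Size for Nonlinear Bode Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The harmonic and sinusoidal gains in the nonlinear Bode diagram of Krebbekx, T\'oth and Das are certified by \emph{Frequency-Domain Inequalities} (FDIs) at the integer multiples of the input frequency. Their semidefinite programs impose these FDIs on a whole half-line, which can inflate the bound by an arbitrarily large factor. We remove this loss. For a controllable realization with $n$ states and no imaginary poles, we prove that a matrix FDI holds at the harmonics up to order $K$, and at all higher frequencies, if and only if $O(n\log K)$ \emph{Linear Matrix Inequalities} (LMIs) are feasible. None of them is larger than the LMI of the KYP lemma, and the logarithmic growth in $K$ is optimal. For any finite family of rational multipliers, the resulting programs converge to the best bound that the FDIs can certify, and they reach it at a finite $K$ whenever it is attained. For at most two integral quadratic constraints, and under two regularity conditions, feasibility for some $K$ is also necessary for the performance of all periodic trajectories that satisfy the constraints. This converse fails for three constraints.
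\end{abstract}

\begin{IEEEkeywords}
Nonlinear Bode diagrams, KYP lemma, Integral quadratic constraints, Semidefinite programming
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{B}{ode} diagrams describe the performance of a linear control loop one frequency at a time. A nonlinear loop transfers power between frequencies. If it responds to a periodic input with a steady state of the same period, however, then this transfer is confined to the harmonics of the input, and a frequency-wise analysis remains possible.

Krebbekx, T\'oth and Das~\cite{KTD} use this property to define a nonlinear Bode diagram for multivariable systems, consisting of a sinusoidal, a harmonic and a subharmonic gain. They describe the nonlinearity by \emph{Integral Quadratic Constraints} (IQCs)~\cite{MR}, and their main theorems bound each gain through \emph{Frequency-Domain Inequalities} (FDIs). The subharmonic FDIs are posed on intervals, so the \emph{Generalized Kalman-Yakubovich-Popov} (GKYP) lemma~\cite{IH} turns them into equivalent \emph{Linear Matrix Inequalities} (LMIs). The harmonic and sinusoidal FDIs are posed on the multiples of the input frequency $\omega$. To obtain LMIs, this set is enlarged in~\cite{KTD} to a half-line, and it is noted there that this step may be conservative. Indeed, a resonance between two harmonics is never excited in steady state, but it can determine the computed bound.

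Several methods avoid this enlargement. J\"onsson, Kao and Megretski~\cite{JKM} treat periodic IQC problems by a frequency theorem combined with cutting planes, which does not give a single semidefinite program. One can also impose the first $K$ harmonics one by one and use the GKYP lemma beyond $K\omega$, or use the KYP lemma for several intervals~\cite{PIH}. The size of these descriptions is at least linear in $K$, and the required $K$ can be exponential in the bit length of the data. Smaller descriptions are known for scalar polynomials. Nonnegativity of a polynomial of degree $2n$ on $K$ consecutive integers can be expressed by $O(\log K)^n$ linear inequalities~\cite{BFMP}, which is exponential in $n$. For trigonometric polynomials on roots of unity, semidefinite descriptions of size $O(n\log K)$ are obtained in~\cite{FSP}. That construction uses the cyclic group structure of the nodes, which consecutive harmonics on the imaginary axis do not have.

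In this paper, we give an exact description of matrix FDIs on the harmonics that is polynomial in the number of states $n$ and logarithmic in $K$. We divide the harmonics into $O(n)$ coarse grids. Measured in the spacing of such a grid, the set of frequencies at which the FDI can fail is small. Our main technical step shows that a quadratic matrix polynomial with a small failure set is a sum of polynomials, each of which can fail only next to one grid point. This reduces the matrix problem to scalar quadratics, for which a known folding construction applies.

The paper makes three contributions.
\begin{itemize}
\item \emph{The Harmonic KYP Lemma} (Section~\ref{sec:kyp}): For a controllable realization without imaginary poles, the FDI on the harmonics up to order $K$ and on $[K\omega,\infty)$ is equivalent to $O(n\log K)$ LMIs. In general, no exact LMI description grows more slowly in $K$.
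\item \emph{Lossless Computation} (Section~\ref{sec:bode}): For rational multipliers, the conditions of~\cite[Thms.~1 and~2]{KTD} are equivalent to these LMIs for some finite $K$. For at most two IQCs and under regularity conditions, they are also necessary for performance on the periodic trajectories that the IQCs allow.
\item \emph{Examples} (Section~\ref{sec:examples}): The new bounds can be smaller than those computed in~\cite{KTD} by any factor, and the necessity statement does not extend to three IQCs.
\end{itemize}

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Conventions}

We write $j$ for the imaginary unit, $\Herm^n$ for the Hermitian $n\times n$ matrices, and $\succeq$, $\succ$ for their ordering. In a product $(\star)^*\Theta G$, the star stands for $G$. A stacked column vector is written as $(u;v)$, and $|\mathcal B|$ is the Lebesgue measure of $\mathcal B\subseteq\R$. A \emph{Hermitian quadratic} is a polynomial $Q(y)=Q_0+yQ_1+y^2Q_2$ with $Q_0,Q_1,Q_2\in\Herm^n$.

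\subsection{Signals and Systems}

Fix $\omega>0$ and $T=2\pi/\omega$. We identify $u\in L_2^d[0,T]$ with the real periodic signal $\sum_{k\in\Z}\hat u_ke^{jk\omega t}$, and set $\|u\|_{\rm RMS}^2=\sum_k|\hat u_k|^2$. The harmonic input space $\overline{\mathcal U}_\omega$ consists of the $w\in L_2^p[0,T]$ with $\hat w_0=0$. The sinusoidal input space $\mathcal U_\omega$ consists of those with $\hat w_k=0$ for $|k|\neq1$.

As in~\cite{KTD}, we consider the interconnection
\begin{equation}\label{eq:lfr}
\mat{z_{\rm d}\\z}=\mat{P_{\rm dd}&P_{\rm dw}\\P_{\rm zd}&P_{\rm zw}}\mat{w_{\rm d}\\w},\qquad w_{\rm d}=\Phi z_{\rm d},
\end{equation}
where $P\in RH_\infty$, $w_{\rm d}(t)\in\R^m$, and $\Phi$ is a causal nonlinear operator. It is \emph{well-posed} if $w$ determines all signals uniquely and causally, and \emph{stable} if this map has finite $L_2$-gain. It is \emph{period-preserving} if, for each periodic $w$, all signals converge to a steady state with the period of $w$. The \emph{harmonic} and \emph{sinusoidal gains} are the suprema of the steady-state ratio $\|z\|_{\rm RMS}/\|w\|_{\rm RMS}$ over nonzero $w$ in $\overline{\mathcal U}_\omega$ and $\mathcal U_\omega$, respectively.

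\subsection{Integral Quadratic Constraints}

Consider rational multipliers $\Pi_l=\Psi^*J_l\Psi$, $l=1,\dots,N$, with $\Psi\in RH_\infty$ and $J_l$ real symmetric. Performance is specified by a real symmetric matrix $\Pi_0$, where $\Pi_0=\diag(-I,\gamma^2I)$ expresses the gain bound $\gamma$. Define
\begin{align*}
F_l(\nu)&:=(\star)^*\Pi_l(j\nu)\mat{P_{\rm dd}(j\nu)&P_{\rm dw}(j\nu)\\I&0},\quad l\geq1,\\
F_0(\nu)&:=(\star)^*\Pi_0\mat{P_{\rm zd}(j\nu)&P_{\rm zw}(j\nu)\\0&I}.
\end{align*}
For a $T$-periodic $v=(w_{\rm d};w)$ and $l=0,\dots,N$, let
\[
\sigma_l(v):=\sum_{k\in\Z}\hat v_k^*F_l(k\omega)\hat v_k.
\]
Then $v$ satisfies the IQCs if $\sigma_l(v)\geq0$ for all $l\geq1$, and it meets the performance specification if $\sigma_0(v)\geq0$.

For $\tau\in\R^N_{\geq0}$, put $F_\tau:=-F_0+\sum_{l=1}^N\tau_lF_l$. A superscript $\rm d$ denotes the upper left $m\times m$ block. The following is~\cite[Thms.~1 and~2]{KTD} for rational multipliers.

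\begin{proposition}\label{prop:ktd}
Let~\eqref{eq:lfr} be well-posed, stable and period-preserving, and let its $T$-periodic steady states satisfy the IQCs. If some $\tau\in\R_{\geq0}^N$ satisfies
\begin{equation}\label{eq:harm}
F^{\rm d}_\tau(0)\preceq0,\qquad F_\tau(k\omega)\preceq0\quad(k=1,2,\dots),
\end{equation}
then $\sigma_0\geq0$ on every steady state with $w\in\overline{\mathcal U}_\omega$. The same holds for $w\in\mathcal U_\omega$ if
\begin{equation}\label{eq:sin}
\begin{gathered}
F^{\rm d}_\tau(0)\preceq0,\qquad F_\tau(\omega)\preceq0,\\
F^{\rm d}_\tau(k\omega)\preceq0\quad(k=2,3,\dots).
\end{gathered}
\end{equation}
\end{proposition}

Each of~\eqref{eq:harm} and~\eqref{eq:sin} consists of one or two \emph{single-frequency conditions}, which are LMIs in $\tau$, and an infinite family
\begin{equation}\label{eq:lattice}
F(k\omega)\preceq0\qquad(k=k_0,k_0+1,\dots).
\end{equation}
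Here $(F,k_0)=(F_\tau,1)$ in the harmonic case and $(F,k_0)=(F^{\rm d}_\tau,2)$ in the sinusoidal case. A minimal realization of the combined dynamics of $P$ and $\Psi$ gives
\begin{equation}\label{eq:popov}
F(\nu)=(\star)^*\Theta\mat{(j\nu I-A)^{-1}B\\I},
\end{equation}
where $A\in\R^{n\times n}$ and $B\in\R^{n\times d}$ are fixed, and the real symmetric matrix $\Theta$ is linear in $(\tau,\Pi_0)$. Throughout, $n\geq1$, $(A,B)$ is controllable, and $A$ has no imaginary eigenvalues. Since the data are real, $F(\nu)\preceq0$ is equivalent to $F(-\nu)\preceq0$.

\subsection{The Generalized KYP Lemma}

We use the following case of the GKYP lemma~\cite{IH}.

\begin{lemma}\label{lem:gkyp}
Let $\varpi>0$. Then $F(\nu)\preceq0$ for all $|\nu|\geq\varpi$ if and only if there are $U,V\in\Herm^n$ with $V\succeq0$ and
\begin{equation}\label{eq:gkyp}
\Theta+(\star)^*\mat{V&U\\U&-\varpi^2V}\mat{A&B\\I&0}\preceq0.
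\end{equation}
\end{lemma}

The programs in~\cite{KTD} replace~\eqref{eq:lattice} by~\eqref{eq:gkyp} with $\varpi=k_0\omega$.

\section{The Harmonic KYP Lemma}\label{sec:kyp}

In this section, we characterize the FDI $F(\omega x)\preceq0$ on
\[
\mathcal S_K:=\{x\in\Z\mid|x|\geq k_0\}\cup\{x\in\R\mid|x|\geq K\},
\]
where $K\geq k_0\geq1$ are integers. We fix
\begin{equation}\label{eq:ML}
M:=20(n+2k_0),\qquad L:=\lceil\log_2(K/M+3)\rceil,
\end{equation}
and treat each residue class modulo $M$ separately, by writing $x=r+My$. The variable $y$ then runs over the grid $\mathcal G:=\Z\setminus\{0\}$. The origin is left out because no FDI is assumed at the harmonics below $k_0$. We denote the left and right neighbors of $k$ in $\mathcal G$ by $k^-$ and $k^+$, and set $\mathcal G_L:=\{\pm1,\dots,\pm2^L\}$.

\subsection{Folding a Grid}

Our first tool is the reflection construction of~\cite{BTN}, which is applied to integer points on a parabola in~\cite{BFMP}. We use it with matrix coefficients. Let $c_0:=(2^L+1)/2$ and $c_\ell:=2^{L-\ell-1}$ for $\ell=1,\dots,L$.

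\begin{definition}
The convex cone $\mathcal C_L$ consists of all $(X_0,Y_0,C)\in(\Herm^n)^3$ for which there are $Z_0,\dots,Z_L\in\Herm^n$ such that the matrices
\[
X_{\ell+1}:=X_\ell-c_\ell Z_\ell+c_\ell^2C,\qquad Y_{\ell+1}:=2c_\ell C-Z_\ell
\]
satisfy the $2L+3$ LMIs
\[
-Z_\ell\preceq Y_\ell\preceq Z_\ell\quad(\ell=0,\dots,L),\qquad X_{L+1}\succeq0.
\]
\end{definition}

\begin{lemma}\label{lem:fold}
If $(X_0,Y_0,C)\in\mathcal C_L$, then $X_0+yY_0+y^2C\succeq0$ on $\mathcal G_L$. Moreover, $\mathcal C_L$ contains the coefficients of $g(y)V$ for every $V\succeq0$ and every real quadratic $g$ that is nonnegative on $\mathcal G_L$.
\end{lemma}

\begin{proof}
For $y_0\in\mathcal G_L$, define $y_{\ell+1}:=|y_\ell|-c_\ell$. For $1\leq\ell\leq L$, the number $y_\ell$ ranges over the points of $\Z+\frac12$ of modulus less than $2^{L-\ell}$, and $y_{L+1}=0$. Furthermore,
\begin{align*}
X_\ell+y_\ell Y_\ell+y_\ell^2C&\succeq X_\ell-|y_\ell|Z_\ell+y_\ell^2C\\
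&=X_{\ell+1}+y_{\ell+1}Y_{\ell+1}+y_{\ell+1}^2C.
\end{align*}
Chaining these inequalities proves the first claim.

For the second claim, run the scalar recursion from the coefficients of $g$, with $Z_\ell:=|Y_\ell|$. The range of $y_\ell$ is symmetric about zero. Hence, if $X_\ell+yY_\ell+y^2C$ is nonnegative on this range, then so is $X_\ell-|y|Z_\ell+y^2C$. By induction, $X_{L+1}\geq0$. It remains to multiply all variables by $V$.
\end{proof}

Lemma~\ref{lem:fold} does not assert that $\mathcal C_L$ contains every Hermitian quadratic that is positive semidefinite on $\mathcal G_L$. The scalar argument takes the smaller of two values, which has no counterpart for matrices. The next two subsections circumvent this difficulty.

\subsection{Splitting a Quadratic Matrix Polynomial}

Call a quadratic $n\times n$ matrix polynomial $Q$ \emph{generic} if $\det Q$ has $2n$ simple zeros in $\C$, and any $n$ of the corresponding kernel vectors are linearly independent.

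\begin{lemma}\label{lem:generic}
The generic Hermitian quadratics are dense among all Hermitian quadratics.
\end{lemma}

\begin{proof}
First allow arbitrary complex coefficients. For $a=1,\dots,2n$, let $e_a:=(1;a^2;\dots;a^{2n-2})$. By Vandermonde's determinant, any $n$ of these vectors are independent, and the vectors $(e_a;ae_a)$ form a basis of $\C^{2n}$. Thus the equations $Q(a)e_a=0$ have a solution with $Q_2=I$, and it is generic.

The generic coefficient triples therefore form a nonempty set. This set is open, and it is constructible by Chevalley's theorem. Its complement is constructible and not dense, so it lies in the zero set of a nonzero polynomial. The Hermitian triples are a real form of the space of complex triples, so this polynomial vanishes on no open set of Hermitian triples.
\end{proof}

The following lemma is the main step. Its constant does not depend on $n$.

\begin{lemma}\label{lem:split}
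Let $Q$ be a generic Hermitian quadratic with $Q_2\succ0$. Suppose that
\[
\mathcal B:=\{y\in\R\mid Q(y)\not\succ0\}
\]
is disjoint from $\mathcal G$ and that $|\mathcal B|\leq1/20$. Then
\[
Q=Q^{(0)}+\sum_kQ^{(k)},
\]
where $k$ runs over the points of $\mathcal G$ within distance $11/10$ of $\mathcal B$, all terms are Hermitian quadratics, $Q^{(0)}\succeq0$ on $\R$, and
\begin{equation}\label{eq:local}
Q^{(k)}(y)\succeq0\quad\text{for }y=k\text{ and for }y\notin(k^-,k^+).
\end{equation}
\end{lemma}

\begin{proof}
After a congruence, $Q_2=I$. Between any two consecutive points of $\mathcal G$, choose a point outside $\mathcal B$ within $1/10$ of their midpoint. These points cut $\R$ into open intervals $\mathcal I_k\ni k$, $k\in\mathcal G$. The endpoints of $\mathcal I_k$ are at distance at most $11/10$ from $k$, and at least $2/5$ from each of $k^-,k,k^+$. Put $\beta_k:=|\mathcal B\cap\mathcal I_k|$.

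\emph{Step 1: Factorization.} Let $a$ be a real zero of $\det Q$ with kernel vector $e$. As the zero is simple, $e^*Q'(a)e\neq0$. Call $a$ \emph{falling} if this number is negative, and \emph{rising} otherwise. The number of negative eigenvalues of $Q(y)$ increases by one at a falling zero and decreases by one at a rising zero. Between two points where $Q\succ0$, both types therefore occur equally often.

In each $\mathcal I_k$, select the falling zeros to the right of $k$ and the rising zeros to the left of $k$. Also select all zeros in the open upper half-plane. Since the nonreal zeros come in conjugate pairs, we have selected exactly $n$ zeros $a_1,\dots,a_n$. Their kernel vectors $e_i$ form a basis. Let $u_i$ be the dual basis, and define $\Lambda$ by $\Lambda e_i=a_ie_i$, which is the standard construction of a right divisor~\cite{GLR}.

We have $Q_0+Q_1\Lambda+\Lambda^2=0$. With the Hermitian matrix $S:=-(Q_1+\Lambda+\Lambda^*)$ and $D(y):=yI-\Lambda$, this gives $Q_0=\Lambda^*\Lambda+S\Lambda$ and, for real $y$,
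\[
Q(y)=D(y)^*D(y)-SD(y).
\]
In particular, $S\Lambda$ is Hermitian, so $(a_{i'}-\bar a_i)e_i^*Se_{i'}=0$. The equality $a_{i'}=\bar a_i$ holds only if $i=i'$ and $a_i$ is real. Hence
\[
S=\sum_{a_i\in\R}s_iu_iu_i^*,\qquad s_i=-e_i^*Q'(a_i)e_i,
\]
and our selection ensures that
\begin{equation}\label{eq:sign}
s_i(a_i-k)>0\qquad\text{if }a_i\in\mathcal I_k.
\end{equation}
Since $u_i^*D(y)=(y-a_i)u_i^*$, we obtain
\begin{equation}\label{eq:factor}
Q(y)=D(y)^*\Big(I-\sum_{a_i\in\R}\frac{s_iu_iu_i^*}{y-a_i}\Big)D(y).
\end{equation}

\emph{Step 2: A product formula.} Fix a unit vector $e\in\C^n$, put $\rho_i:=s_i|u_i^*e|^2$, and omit the indices with $\rho_i=0$. By~\eqref{eq:factor},
\[
\varphi(y):=1-\sum_i\frac{\rho_i}{y-a_i}
\]
is positive on $\R\setminus\mathcal B$. Let $a_i\in\mathcal I_k$ with $a_i>k$. By~\eqref{eq:sign}, $\varphi(y)\to-\infty$ as $y\downarrow a_i$. If $\mathcal I_k$ contains a next pole, then $\varphi$ tends to $+\infty$ to the left of that pole. Otherwise, we use that $\varphi$ is positive at the right endpoint of $\mathcal I_k$. In both cases $\varphi$ has a first zero $b_i>a_i$, which lies in $\mathcal I_k$ and precedes any further pole, and $(a_i,b_i)\subseteq\mathcal B$. Symmetrically, each pole $a_i<k$ in $\mathcal I_k$ yields a zero $b_i<a_i$ in $\mathcal I_k$ with $(b_i,a_i)\subseteq\mathcal B$.

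These intervals are disjoint and the $b_i$ are distinct. Counting degrees, we find
\begin{equation}\label{eq:product}
\varphi(y)=\prod_i\frac{y-b_i}{y-a_i}.
\end{equation}
Let $\chi$ equal $1$ on the intervals $(a_i,b_i)$ of the first kind, $-1$ on the intervals $(b_i,a_i)$ of the second kind, and $0$ elsewhere. Thus $\chi$ vanishes outside $\mathcal B$, and $(t-k)\chi(t)\geq0$ on $\mathcal I_k$.

\emph{Step 3: Localization.} Fix $k$ and write $\varphi=fh$, where $f$ collects the factors of~\eqref{eq:product} with $a_i\in\mathcal I_k$. Then
\begin{align}
f(y)&=\exp\int_{\mathcal I_k}\frac{\chi(t)}{t-y}\dd t,&&y\notin\mathcal I_k,\label{eq:f}\\
h(y)&=\exp\int_{\R\setminus\mathcal I_k}\frac{\chi(t)}{t-y}\dd t,&&y\in\mathcal I_k.\label{eq:h}
\end{align}
In~\eqref{eq:h}, the integrand is nonpositive for $t\in(k^-,k^+)\setminus\mathcal I_k$, by the sign of $\chi$ on the two neighboring intervals. All other $t$ satisfy $|t-y|\geq2/5$. Therefore
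\[
0<h(y)\leq\kappa:=\exp(1/8)<1.14\qquad\text{on }\mathcal I_k.
\]
If $|y-k|\leq1/5$, then differentiating~\eqref{eq:h} gives $|h'(y)|\leq25\kappa|\mathcal B|\leq5\kappa$. If $|y-k|\geq1/5$, we use $|h(y)-h(k)|\leq\kappa$. In either case,
\begin{equation}\label{eq:lip}
|h(y)-h(k)|\leq5\kappa|y-k|\qquad\text{on }\mathcal I_k.
\end{equation}

Write $f(y)=1-\sum_{a_i\in\mathcal I_k}\pi_i/(y-a_i)$. Then $\rho_i=h(a_i)\pi_i$, so $\pi_i(a_i-k)>0$. Comparing the coefficients of $(y-k)^{-2}$ at infinity in this formula and in~\eqref{eq:f} yields
\begin{align}
\sum_{a_i\in\mathcal I_k}|\pi_i||a_i-k|&=\int_{\mathcal I_k}(t-k)\chi\dd t-\frac12\Big(\int_{\mathcal I_k}\chi\dd t\Big)^2\nonumber\\
&\leq\tfrac{11}{10}\beta_k.\label{eq:moment}
\end{align}
Now let $y\notin(k^-,k^+)$. Its distance to $\mathcal I_k$ is at least $2/5$, so~\eqref{eq:f} gives $|1-f(y)|\leq\frac52\kappa\beta_k$. Writing $h(a_i)=h(k)+(h(a_i)-h(k))$ and using~\eqref{eq:lip} and~\eqref{eq:moment}, we get
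\begin{align*}
\Big|\sum_{a_i\in\mathcal I_k}\frac{\rho_i}{y-a_i}\Big|
&\leq h(k)|1-f(y)|+\tfrac52\cdot5\kappa\cdot\tfrac{11}{10}\beta_k\\
&\leq\big(\tfrac52\kappa^2+\tfrac{55}4\kappa\big)\beta_k\leq20\beta_k.
\end{align*}
The final bound does not depend on $e$. Hence
\begin{equation}\label{eq:matrixbound}
\sum_{a_i\in\mathcal I_k}\frac{s_iu_iu_i^*}{y-a_i}\preceq20\beta_kI,\qquad y\notin(k^-,k^+).
\end{equation}

\emph{Step 4: The splitting.} Put $Q^{(0)}:=(1-20|\mathcal B|)D^*D$ and
\[
Q^{(k)}(y):=20\beta_kD(y)^*D(y)-\sum_{a_i\in\mathcal I_k}s_i(y-a_i)u_iu_i^*.
\]
These terms sum to $Q$, and $Q^{(k)}=0$ unless $\mathcal I_k$ meets $\mathcal B$. Property~\eqref{eq:local} follows from~\eqref{eq:sign} at $y=k$, and from~\eqref{eq:matrixbound} by congruence with $D(y)$ for $y\notin(k^-,k^+)$.
\end{proof}

\subsection{From a Coarse Grid to All Harmonics}

By duality, Lemma~\ref{lem:split} turns one inequality for each gap of the coarse grid into a moment representation on the full frequency set. Matrix positivity on sets with gaps is studied in~\cite{Zalar}. Up to a M\"obius transformation, the set in~\eqref{eq:local} is an interval together with a point, a case treated in~\cite{SZ}. We include the short argument that is needed here.

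\begin{lemma}\label{lem:moments}
Let $r\in\{0,\dots,M/2\}$ and $\mathcal Y:=(\mathcal S_K-r)/M$. Suppose that $H_0,H_1,H_2\in\Herm^n$ satisfy
\begin{gather}
H:=\mat{H_0&H_1\\H_1&H_2}\succeq0,\nonumber\\
H_2-(k+k^+)H_1+kk^+H_0\succeq0\quad(k,k^+\in\mathcal G_L).\label{eq:gaps}
\end{gather}
Then $H$ is a finite sum of matrices $\zeta\zeta^*$, where $\zeta=(\xi;y\xi)$ with $y\in\mathcal Y$, or $\zeta=(0;\xi)$, and $\xi\in\C^n$.
\end{lemma}

\begin{proof}
The unit vectors $\zeta$ of these two forms make up a compact set, so the finite sums form a closed convex cone. By the separation theorem, it suffices to prove
\[
\mathcal L(Q):=\tr(Q_0H_0+Q_1H_1+Q_2H_2)\geq0
\]
for every Hermitian quadratic with $Q\succeq0$ on $\mathcal Y$. After adding a small multiple of $(1+y^2)I$ and using Lemma~\ref{lem:generic}, we may assume that $Q$ is generic, $Q_2\succ0$, and $Q\succ0$ on $\mathcal Y$.

For $k\in\mathcal G$, the integer $r+Mk$ has modulus at least $M/2\geq k_0$, so $\mathcal G\subseteq\mathcal Y$. A gap of $\mathcal Y$ that meets $\mathcal B$ contains both a falling and a rising zero, so there are at most $n$ such gaps. One gap of $\mathcal Y$ has length $2k_0/M$, and all others have length $1/M$. Thus $|\mathcal B|\leq(n+2k_0)/M=1/20$, and Lemma~\ref{lem:split} applies. Since $|y|\leq K/M+1/2$ on $\mathcal B$, each index $k$ in the splitting has $k^-,k,k^+\in\mathcal G_L$ by~\eqref{eq:ML}. The term $Q^{(0)}$ satisfies~\eqref{eq:local} with $k=1$. It therefore suffices to treat a quadratic $Q$ with property~\eqref{eq:local}, where $k^-,k,k^+\in\mathcal G_L$.

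Write $Q(k+t)=C_0+tC_1+t^2C_2$, so that $C_0\succeq0$. For $\epsilon>0$, put
\[
H_1':=H_1-kH_0,\quad H_2':=H_2-2kH_1+k^2H_0+\epsilon I\succ0.
\]
Simultaneous diagonalization gives a basis $\xi_i$ and real $\lambda_i$ with $H_2'=\sum_i\xi_i\xi_i^*$ and $H_1'=\sum_i\lambda_i\xi_i\xi_i^*$. By~\eqref{eq:gaps}, $H_2'\succeq(k^\pm-k)H_1'$, so $(k^\pm-k)\lambda_i\leq1$. Thus $\lambda_i=0$ or $k+1/\lambda_i\notin(k^-,k^+)$. In both cases,~\eqref{eq:local} implies $\lambda_i^2C_0+\lambda_iC_1+C_2\succeq0$. From $H\succeq0$ and a Schur complement,
\[
H_0\succeq H_1'(H_2')^{-1}H_1'=\sum_i\lambda_i^2\xi_i\xi_i^*.
\]
Consequently,
\[
\mathcal L(Q)+\epsilon\tr C_2\geq\sum_i\xi_i^*(\lambda_i^2C_0+\lambda_iC_1+C_2)\xi_i\geq0,
\]
and we let $\epsilon\downarrow0$.
\end{proof}

\subsection{The LMI Characterization}

For $r=0,\dots,M/2$, define the $n\times(n+d)$ matrices
\[
G:=\mat{I&0},\qquad E_r:=\frac1M\Big(\frac1{j\omega}\mat{A&B}-rG\Big).
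\]
A vector $\eta=(\xi;u)$ satisfies $E_r\eta=yG\eta$ precisely when
\begin{equation}\label{eq:eta}
\xi=(j\nu I-A)^{-1}Bu,\qquad\nu=\omega(r+My).
\end{equation}
In that case, $\eta^*\Theta\eta=u^*F(\nu)u$.

\begin{theorem}\label{thm:kyp}
Let $F$ be given by~\eqref{eq:popov}, with $(A,B)$ controllable and $A$ without imaginary eigenvalues. Let $K\geq k_0\geq1$ be integers, and let $M,L$ be as in~\eqref{eq:ML}. Then $F(\omega x)\preceq0$ for all $x\in\mathcal S_K$ if and only if all of the following hold.
\begin{enumerate}
\item $F(k\omega)\preceq0$ for $k=k_0,\dots,M/2$.
\item The LMIs of Lemma~\ref{lem:gkyp} are feasible for $\varpi=K\omega$.
\item For each $r=0,\dots,M/2$, there are $(X,Y,C)\in\mathcal C_L$ and $U\in\Herm^n$ such that
\begin{equation}\label{eq:main}
\Theta+(\star)^*\mat{X&\frac12Y+jU\\\frac12Y-jU&C}\mat{G\\E_r}\preceq0.
\end{equation}
\end{enumerate}
These are at most $(M/2+1)(2L+5)+1$ LMIs, each of size at most $n+d$ and jointly linear in $\Theta$ and the auxiliary variables.
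\end{theorem}

\begin{proof}
Suppose that 1)--3) hold. Conditions 1) and 2) cover all of $\mathcal S_K$ except the integers with $M/2<|x|<K$. For such an integer, $x$ or $-x$ equals $r+My$ with $0\leq r\leq M/2$ and $y\in\mathcal G_L$. Evaluating~\eqref{eq:main} on~\eqref{eq:eta} gives
\[
u^*F(\nu)u\leq-\xi^*(X+yY+y^2C)\xi\leq0,
\]
where the last step is Lemma~\ref{lem:fold}.

Conversely, suppose that the FDI holds on $\mathcal S_K$. Then 1) is immediate and 2) follows from Lemma~\ref{lem:gkyp}. Fix $r$. For $W\in\Herm^{n+d}$, put
\[
H_0:=GWG^*,\quad H_1:=E_rWG^*,\quad H_2:=E_rWE_r^*,
\]
and consider the semidefinite program
\begin{equation}\label{eq:dual}
\sup\{\tr(\Theta W)\mid W\succeq0,\ H_1=H_1^*,\ \eqref{eq:gaps}\}.
\end{equation}

We first show that its value is zero. Let $W=RR^*$ be feasible. By Lemma~\ref{lem:moments}, the matrix $(G;E_r)R$ has the same product with its adjoint as a matrix whose columns $\zeta_i$ have the forms stated there. After both matrices are padded with zero columns, they differ by a unitary right factor, as in Rantzer's proof of the KYP lemma~\cite{Rantzer}. Hence $W=\sum_i\eta_i\eta_i^*$ with $(G\eta_i;E_r\eta_i)=\zeta_i$. Each $\eta_i$ either satisfies~\eqref{eq:eta} with $\nu\in\omega\mathcal S_K$, or has $G\eta_i=0$. The FDI gives $\eta_i^*\Theta\eta_i\leq0$ in the first case, and its limit as $\nu\to\infty$ does so in the second. Thus $\tr(\Theta W)\leq0$.

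Next,~\eqref{eq:dual} is strictly feasible. The vectors~\eqref{eq:eta} with $y>2^L$ span $\C^{n+d}$. Indeed, if $(a;b)$ is orthogonal to all of them, then the rational function $a^*(sI-A)^{-1}B+b^*$ vanishes identically, so $b=0$ and, by controllability, $a=0$. Take finitely many such vectors $\eta_i=(\xi_i;u_i)$ that span, with parameters $y_i>2^L$. Then $W:=\sum_i\eta_i\eta_i^*\succ0$, the matrix $H_1$ is Hermitian, and the left side of~\eqref{eq:gaps} equals
\[
\sum_i(y_i-k)(y_i-k^+)\xi_i\xi_i^*\succ0.
\]

A strictly feasible semidefinite program with finite value has a feasible dual~\cite{LMCO}. For~\eqref{eq:dual}, this provides $U\in\Herm^n$ and matrices $V_k\succeq0$ such that~\eqref{eq:main} holds with
\[
X+yY+y^2C=\sum_{k,k^+\in\mathcal G_L}(y-k)(y-k^+)V_k.
\]
By Lemma~\ref{lem:fold}, $(X,Y,C)\in\mathcal C_L$.

Finally, 1) has at most $M/2$ LMIs, 2) has two, and 3) has $2L+4$ for each $r$.
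\end{proof}

For $k_0\in\{1,2\}$ and $K\geq2$, Theorem~\ref{thm:kyp} uses $O(n\log K)$ LMIs. No strictness of the FDI is required. Note that~\eqref{eq:main} certifies the FDI on one residue class, whereas its feasibility is deduced from the FDI on all classes. This is how the exponent $n$ in the bound of~\cite{BFMP} is avoided.

\subsection{Optimality of the Logarithmic Size}

We now show that the dependence on $K$ cannot be improved. Lower bounds of this type, based on real algebraic geometry, appear in~\cite{GPT}. We use Milnor's theorem~\cite{Milnor} that a subset of $\R^q$ defined by polynomial equations of degree at most two has at most $2\cdot3^{q-1}$ connected components.

\begin{theorem}\label{thm:lower}
Let $\omega=1$, $A=\left(\begin{smallmatrix}0&1\\-1&-2\end{smallmatrix}\right)$ and $B=(0;1)$. Consider a finite system of non-strict Hermitian LMIs of sizes $s_i$, jointly affine in $\Theta$ and auxiliary variables, that is feasible exactly when $F\preceq0$ on $\mathcal S_K$. Then
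\[
\sum_is_i^2\geq\log_9\frac{K-k_0+1}2.
\]
No such finite system describes~\eqref{eq:lattice} for all $\Theta$.
\end{theorem}

\begin{proof}
For $t\in\R$, let $c_t:=(t-1;-2;1)$ and $\Theta_t:=\diag(1,0,0)-c_tc_t^\top$. Then
\[
F(\nu)=\frac{1-(\nu^2-t)^2}{(1+\nu^2)^2}.
\]
The set of $t$ for which $F\preceq0$ on $\mathcal S_K$ contains $0$ and the numbers $k^2+1$ with $k_0\leq k<K$. It contains no $k^2$ with $k\geq k_0$. Hence it has at least $K-k_0+1$ components.

Replace each LMI by the requirement that its matrix equals $R_iR_i^*$ with $R_i\in\C^{s_i\times s_i}$, and eliminate the auxiliary variables by linear algebra. The set of $t$ is then the projection of a set defined by equations of degree at most two in $1+2\sum_is_i^2$ real variables. A projection does not increase the number of components, so Milnor's theorem gives the bound. For~\eqref{eq:lattice}, the set of $t$ has infinitely many components.
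\end{proof}

For fixed $n$, $d$ and $k_0$, the LMIs of Theorem~\ref{thm:kyp} have $O(\log K)$ entries in total, which matches Theorem~\ref{thm:lower}.

\section{Lossless Computation of the Gain Bounds}\label{sec:bode}

In this section, we apply Theorem~\ref{thm:kyp} to the nonlinear Bode diagram. Let $\mathcal U$ be $\overline{\mathcal U}_\omega$ or $\mathcal U_\omega$, and let ``the FDIs'' refer to~\eqref{eq:harm} or~\eqref{eq:sin}, respectively. We denote by $\mathrm{LMI}_K$ the system that consists of $\tau\in\R^N_{\geq0}$, the single-frequency conditions, and conditions 1)--3) of Theorem~\ref{thm:kyp} for the corresponding pair $(F,k_0)$.

\subsection{Harmonic and Sinusoidal Performance}

\begin{theorem}\label{thm:perf}
For $P\in RH_\infty$ and rational multipliers $\Pi_1,\dots,\Pi_N$, consider the following statements.
\begin{enumerate}
\item[(a)] $\mathrm{LMI}_K$ is feasible for some $K$.
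\item[(b)] The FDIs hold for some $\tau\in\R^N_{\geq0}$.
\item[(c)] Every $v\in L_2^m[0,T]\times\mathcal U$ that satisfies the IQCs has $\sigma_0(v)\geq0$.
\end{enumerate}
Then (a) and (b) are equivalent, with the same $\tau$, and they imply (c). If $\omega,A,B$ and the matrix $\Theta$ belonging to this $\tau$ have rational entries, then $\log K$ can be bounded by a polynomial in their bit length.

Suppose in addition that $N\leq2$, that some $v\in L_2^m[0,T]\times\mathcal U$ satisfies all IQCs strictly, and that some real linear combination of $F_1^{\rm d}(0),\dots,F_N^{\rm d}(0)$ is definite. Then all three statements are equivalent.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:kyp} gives (a)$\Rightarrow$(b). Summing the FDIs over the harmonics gives $\sigma_0\geq\sum_l\tau_l\sigma_l$, as in~\cite{KTD}, so (b)$\Rightarrow$(c).

Assume (b). The function
\[
\tilde F(x):=|\det(j\omega xI-A)|^2F(\omega x)
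\]
is a Hermitian matrix polynomial in the real variable $x$. Write $\det(\lambda I-\tilde F(x))=\sum_ip_i(x)\lambda^i$. Since the eigenvalues are real, $\tilde F(x)\preceq0$ holds exactly when all $p_i(x)\geq0$. Let $K\geq k_0$ exceed every real root of the nonzero $p_i$. Each $p_i$ has constant sign on $[K,\infty)$ and is nonnegative at the integers there. Hence the FDI holds on $\mathcal S_K$, and Theorem~\ref{thm:kyp} gives (a). For rational data, the coefficients of the $p_i$ have polynomial bit length, so Cauchy's root bound gives the claim on $\log K$.

Now assume (c) and the additional hypotheses. We use the rank reduction behind the complex S-procedure with two constraints, see~\cite{PT}, and treat the real DC term separately. Let $\mathcal R$ be the set of vectors $(\sigma_0(v)+t,\sigma_1(v),\dots,\sigma_N(v))$, where $t\geq0$ and $v\in L_2^m[0,T]\times\mathcal U$ is a trigonometric polynomial. We claim that $\mathcal R$ is convex. The coefficients $\hat v_k$, $k\geq0$, can be chosen independently, each in a linear subspace. It therefore suffices to show that relaxing $\hat v_k\hat v_k^*$ to any $W\succeq0$ on that subspace does not enlarge $\mathcal R$.

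For $k\geq1$, let $W=RR^*$, where $R$ has full column rank $q\geq2$. Since $\dim\Herm^q\geq4>N+1$, there is a nonzero $\Delta\in\Herm^q$ with $\tr(F_l(k\omega)R\Delta R^*)=0$ for $l=0,\dots,N$. Scale $\Delta$ by a real number so that its largest eigenvalue is one. Then $R(I-\Delta)R^*\succeq0$ gives the same $N+1$ traces and has lower rank. Repeating this step leads to rank at most one.

For $k=0$, consider the real $m\times m$ matrices $W\succeq0$ with prescribed values of $\tr(F^{\rm d}_l(0)W)$ for $l\geq1$. By the definiteness assumption they form a compact set, so $\tr(F_0^{\rm d}(0)W)$ is minimized at an extreme point. That point has rank at most one. Otherwise, the real symmetric perturbations $R\Delta R^\top$ would form a space of dimension at least $3>N$, and one of them would be feasible with both signs. The decrease in $\sigma_0$ is absorbed by $t$, which proves the claim.

By (c), $\mathcal R$ is disjoint from the open orthant $(-\infty,0)\times(0,\infty)^N$. Separation gives $\lambda_0,\dots,\lambda_N\geq0$, not all zero, with $\lambda_0\sigma_0\geq\sum_{l\geq1}\lambda_l\sigma_l$ on trigonometric polynomials, and by continuity on $L_2^m[0,T]\times\mathcal U$. The strictly feasible $v$ forces $\lambda_0>0$. Testing one harmonic at a time gives (b) with $\tau_l=\lambda_l/\lambda_0$.
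\end{proof}

Under the hypotheses of Proposition~\ref{prop:ktd}, statement (c) implies performance of~\eqref{eq:lfr} on $\mathcal U$. The converse in Theorem~\ref{thm:perf} concerns all periodic trajectories allowed by the IQCs. A particular $\Phi$ may generate fewer trajectories, and may then have a smaller gain.

\subsection{Computing the Harmonic and Sinusoidal Gain}

Take $\Pi_0=\diag(-I,\gamma^2I)$, and let $\gamma_\star$ be the infimum of the $\gamma\geq0$ for which (b) holds. This is the best bound that Proposition~\ref{prop:ktd} can give with the chosen multipliers. Since $\Theta$ is affine in $(\tau,\gamma^2)$, the problem
\begin{equation}\label{eq:sdp}
\gamma_K^2:=\inf\{\gamma^2\mid\mathrm{LMI}_K\text{ is feasible}\}
\end{equation}
is a semidefinite program.

\begin{corollary}\label{cor:gain}
The value $\gamma_{k_0}$ is the bound computed in~\cite{KTD}, and $\gamma_K\downarrow\gamma_\star$ as $K\to\infty$. If the infimum $\gamma_\star$ is attained, then $\gamma_K=\gamma_\star$ for all sufficiently large $K$.

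Suppose moreover that some pair $(\tau^\circ,\gamma_\circ)$ with $\tau^\circ\in\R^N_{\geq0}$ gives $F_{\tau^\circ}(\nu)\preceq-\mu I$ for all $\nu$, where $\mu>0$. Let $\alpha:=\max(\|A\|,\|B\|)$. Then every solution $(\tau,\gamma)$ of the FDIs, with its matrix $\Theta$, satisfies
\begin{equation}\label{eq:rate}
\gamma_K^2\leq\gamma^2+\frac{12\alpha\|\Theta\|\gamma_\circ^2}{\mu\omega K^2}\qquad\text{if }K\omega\geq2\alpha.
\end{equation}
\end{corollary}

\begin{proof}
The sets $\mathcal S_K$ decrease with $K$, and $\mathcal S_{k_0}=\{|x|\geq k_0\}$. By Theorem~\ref{thm:perf}, each solution of the FDIs is feasible in~\eqref{eq:sdp} for large $K$. Together with Theorem~\ref{thm:kyp}, this proves the first part.

For $\nu\geq2\alpha$ we have $\|(j\nu I-A)^{-1}\|\leq2/\nu$. The outer factor in~\eqref{eq:popov} then has norm at most $\sqrt2$, and its derivative has norm at most $4\alpha/\nu^2$. Thus $\|F'(\nu)\|\leq12\alpha\|\Theta\|/\nu^2$. Comparing $\nu\geq K\omega$ with the preceding harmonic gives $F(\nu)\preceq\delta I$, where $\delta:=12\alpha\|\Theta\|/(\omega K^2)$. The convex combination of $(\tau,\gamma^2)$ and $(\tau^\circ,\gamma_\circ^2)$ with weight $\delta/(\mu+\delta)$ on the latter satisfies the FDI on $\mathcal S_K$ and the single-frequency conditions. This yields~\eqref{eq:rate}.
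\end{proof}

The margin $\mu$ exists whenever the same multipliers pass the usual strict IQC test for a finite $L_2$-gain, which is how stability is verified in~\cite{KTD}. By~\eqref{eq:rate}, the number of LMIs needed to come within $\epsilon$ of a given certificate is logarithmic in $1/\epsilon$, $1/\omega$ and $\|\Theta\|$. The Bode diagram is obtained by solving~\eqref{eq:sdp} at each plotted frequency for the harmonic and sinusoidal gains, while the subharmonic program of~\cite{KTD} is kept unchanged.

\section{Examples}\label{sec:examples}

Both examples use $\omega=1$, $P_{\rm dd}=0$ and $P_{\rm zw}=0$, and both apply to the harmonic as well as the sinusoidal gain.

\subsection{A Resonance Between Two Harmonics}

Let $\Phi=\sin$, $\Pi_1=\diag(1,-1)$, $P_{\rm dw}=1$ and
\[
P_{\rm zd}(s)=\frac{\epsilon s}{s^2+\epsilon s+\nu_0^2},\qquad\nu_0=q+\tfrac12,
\]
with $\epsilon>0$ and an integer $q\geq2$. This is a static nonlinearity followed by a stable filter, so the hypotheses of Proposition~\ref{prop:ktd} hold. We have
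\[
F_\tau(\nu)=\diag\big(|P_{\rm zd}(j\nu)|^2-\tau,\ \tau-\gamma^2\big).
\]
The maximum of $|P_{\rm zd}(j\nu)|$ equals one and is attained at $\nu_0$. For $\nu\geq0$ with $|\nu-\nu_0|\geq1/2$,
\[
|P_{\rm zd}(j\nu)|\leq\frac{\epsilon\nu}{|\nu^2-\nu_0^2|}\leq2\epsilon.
\]
Hence $\gamma_K=1$ for $K\leq q$, while $\gamma_K\leq2\epsilon$ for $K>q$.

The programs of~\cite{KTD} thus lose a factor of at least $1/(2\epsilon)$. For the harmonic gain, this cannot be repaired by adding multipliers that the identity operator satisfies at every frequency, such as sector or Zames-Falb multipliers for $\sin$. Evaluating the FDI at $\nu_0$ on the vector $(1;1)$ still gives $\gamma\geq1$.

Imposing the first $K$ harmonics one by one gives no improvement until $K>q$. For $q=10^6$, this takes a million LMIs. In the harmonic case, Theorem~\ref{thm:kyp} has $n=2$, $M=80$ and $L=14$, and it expresses the same condition by $1354$ LMIs. We have not optimized the constant in~\eqref{eq:ML}, and direct enumeration is cheaper when $K$ is small.

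\subsection{Three Constraints}

This example adapts the gap of the semidefinite relaxation of the maximum cut problem on a triangle. Let $P_{\rm dw}=(1;1;1)$ and $P_{\rm zd}(s)=\Gamma/(3s+1)$, where
\[
\Gamma u:=(u_1-u_2;\ u_2-u_3;\ u_3-u_1).
\]
Impose the IQCs $\|w_{{\rm d},l}\|_{\rm RMS}\leq\|z_{{\rm d},l}\|_{\rm RMS}$ for $l=1,2,3$. They hold strictly for $w_{\rm d}=0$ and $w\neq0$, and $\sum_{l=1}^3F_l^{\rm d}(0)=-I$. Both regularity conditions of Theorem~\ref{thm:perf} are therefore met.

If $\|w\|_{\rm RMS}=1$, then the mean of $w_{\rm d}$ lies in $[-1,1]^3$, where $|\Gamma u|^2\leq8$. At every nonzero harmonic, $\|P_{\rm zd}(jk)\|^2\leq3/10$. Thus $\|z\|_{\rm RMS}^2\leq8+9/10$, and (c) holds with $\gamma^2=8.9$.

On the other hand, the FDI at zero requires $\diag(\tau)\succeq\Gamma^\top\Gamma$. Taking the trace against $\Gamma^\top\Gamma$ gives $2\sum_l\tau_l\geq18$. The FDI at $\omega$ requires $\gamma^2\geq\sum_l\tau_l\geq9$. Hence (c) does not imply (b) for $N=3$.

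\section{Conclusion}\label{sec:conclusion}

We have shown that, for a controllable realization with $n$ states and no imaginary poles, a matrix FDI on $K$ harmonics and the half-line beyond them is equivalent to $O(n\log K)$ LMIs. The growth in $K$ is optimal. For rational multipliers, this removes the gap between the harmonic and sinusoidal FDIs of the nonlinear Bode diagram and their verification by semidefinite programming, a gap that can be arbitrarily large. For at most two IQCs satisfying the regularity conditions of Theorem~\ref{thm:perf}, the only remaining conservatism lies in the description of the nonlinearity by those IQCs. We have not determined the optimal dependence on $n$, nor compared running times with cutting-plane methods.

\section*{Declaration of AI Use}

This manuscript, including its proofs, was written by the AI system Claude.

\end{document}
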